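# Optimal estimation of the tail index of a Pareto-type distribution under an arbitrary law of random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pareto-type variable is recorded only when it falls in an independent random interval. With no assumption on the law of this interval, we identify the minimax rate for the tail index and attain it with a multiscale kernel estimator that does not know that law. The bounds are nonasymptotic, and their constants do not depend on the truncation. They match whenever the rate is at most $1/\log n$, and in every case outside a set of sample sizes of logarithmic density zero. We also obtain honest confidence intervals, and show that an unknown second-order exponent costs a factor $\log\log n$ in sample size. The rate depends on how the intervals overlap, and not only on the tails of their endpoints.

## 1. Introduction

Consider independent copies of a random variable (rv) $\mathbf X\ge1$ and of a window $\mathbf W=[\mathbf U,\mathbf V]$, $1\le \mathbf U\le\mathbf V\le\infty$, independent of $\mathbf X$. A copy is recorded with its window if $\mathbf X\in\mathbf W$, and leaves no trace otherwise. We condition on the number $n\ge16$ of records $(X_i,W_i)$. The records are then independent, each $W_i$ has some law $\nu$, and given $W_i$ the rv $X_i$ is distributed as $\mathbf X$ conditioned to lie in $W_i$. Right truncation is the case $\mathbf U=1$, and interval sampling is the case of constant $\mathbf V-\mathbf U$.

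As in Hall and Welsh (1984), the density of $\mathbf X$ is taken proportional to
$$x^{-\alpha-1}e^{r(x)},\qquad |r(x)|\le Ax^{-\beta},\quad x\ge1. \tag{1.1}$$
The tail index is $\gamma_1=1/\alpha$. The function $r$ is merely measurable. We fix $A>0$ and ranges $\alpha\in[a_0,a_1]$ and $\beta\in[\beta_0,\beta_1]$ in $(0,\infty)$, with $a_1\ge2a_0$. Outside Section 3, the letters $c,C$ denote positive constants that depend only on these five numbers.

Earlier work concerns right truncation by a Pareto-type rv with tail index $\gamma_2$. Gardes and Stupfler (2015) combined two Hill estimators. Worms and Worms (2016) and Benchaira et al. (2016a) integrated against product-limit estimators. Benchaira et al. (2016b), our starting point, added a kernel in the manner of Csörgő et al. (1985) in order to lower the bias and the mean squared error. Mancer et al. (2021) used a parametric model for the truncation. The normal limits in the last four papers require $\gamma_1<\gamma_2$. For two-sided windows, the nonparametric likelihood estimator is due to Efron and Petrosian (1999). For complete data, minimax bounds were found by Hall and Welsh (1984) and Drees (2001), and the cost of not knowing $\beta$ by Carpentier and Kim (2015).

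Behind the search for better kernels lies a general question. How accurately can $\gamma_1$ be estimated under a given truncation, and can one procedure achieve this accuracy under all truncations? We know of no published answer for arbitrary $\nu$. The difficulty is that a short window may say nothing about $\alpha$, because $r$ can imitate another slope inside it. The information is then carried by long chains of overlapping windows. These may have many different lengths, with very few records of each length.

We now construct the estimator. Put $Z_i=\log X_i$ and $S_i=\log W_i$. Let $F$ be the law of $\log\mathbf X$, and $F_S$ this law conditioned on $S$. Set $h=\min\{1,1/(16a_1)\}$ and $h_j=2^{-j}h$.

A *cell* of level $j\ge0$ is an interval $[kh_j,(k+1)h_j)$, $k\in\mathbb Z$. A *pair* $J$ of level $j$ is the union of two adjacent such cells, $J^-$ on the left and $J^+$ on the right. Its centre is $x_J$ and its middle half is $J^\circ$. The intervals $J^-,J^\circ,J^+$ are pairs of level $j+1$. In particular, every cell is also a pair.

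For $J\subset[0,\infty)$ let $d_J=\log\{F(J^+)/F(J^-)\}$. By (1.1),
$$\big|d_J+\alpha|J|/2\big|\le2Ae^{-\beta\inf J}. \tag{1.2}$$
Hence there is a constant $z_0\ge0$ such that $|d_J|\le1/8$ for $J\subset[z_0,\infty)$. Let $s$ and $\sigma$ be the $C^1$ functions that equal $\log(1+e^y)$ and $e^y/(1+e^y)$ on $[-1/8,1/8]$ and are affine on either side. Splitting $J\subset[z_0,\infty)$ into quarters gives
$$d_J=d_{J^\circ}+s(d_{J^+})-s(-d_{J^-}). \tag{1.3}$$

To first order, $d_J$ integrates the slope of the log-density against the triangular kernel $\mathbb K_J(z)=(1-2|z-x_J|/|J|)_+$. Equation (1.3) is the nonlinear form of $\mathbb K_J=\mathbb K_{J^\circ}+(\mathbb K_{J^-}+\mathbb K_{J^+})/2$. We use it to break a kernel into pieces small enough to fit inside the observed windows.

*Step 1: allocation.* Draw an independent Poisson rv $n'$ with mean $n/2$, and keep the first $\min(n,n')$ records. For a window $S$, let $\mathcal W(S)$ be the family of maximal cells $Q$ whose concentric fivefold dilation lies in $S$. These cells partition the interior of $S$. Call a pair *eligible* for $S$ if one of its halves belongs to $\mathcal W(S)$.

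A point of an eligible pair of level $j$ is at distance at least $h_j$ from $S^c$, and at most $10h_j$ if $j\ge1$. Each point therefore lies in at most ten eligible pairs. Allocate record $i$ to at most one pair, giving probability $1/10$ to each pair that is eligible for $S_i$ and contains $Z_i$.

Let $N_J$ be the number of records allocated to $J$, and $M_J$ the number of those that lie in $J^+$. The probability of allocation to $J$ does not depend on the position of $Z_i$ within $J$. So, given the allocation, the $M_J$ are independent binomial rv's with parameters $N_J$ and $F(J^+)/F(J)$.

*Step 2: weights.* We define step functions $w_j$, from fine levels to coarse ones. At levels finer than all allocated records, put $w_j=1/h_j$ and call every cell *reset*. Given $w_{j+1}$, define for each pair $J$ of level $j$
$$\pi_J=\min\Big\{1,\;N_J\int_{J^\circ}w_{j+1}\Big\},\qquad w_j'=e^{-\pi_J/24}\,w_{j+1}\ \text{ on }J^\circ .$$
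A cell $Q$ of level $j$ lies in two pairs $J,J'$ of that level. Put $n_Q=1+\min(N_J,N_{J'})$. If $\int_Qw_j'\ge1/n_Q$, call $Q$ reset and let $w_j=1/(n_Qh_j)$ on $Q$. Otherwise let $w_j=w_j'$ on $Q$. For a pair $J$ of level $j$, write $R_J=\int_Jw_j$.

*Step 3: local estimates.* A pair is *direct* if one of its halves is reset. In that case let $\widehat d_J=\sigma^{-1}(M_J/N_J)$, or $0$ if $N_J=0$. For every other pair let
$$\widetilde d_J=\widehat d_{J^\circ}+s(\widehat d_{J^+})-s(-\widehat d_{J^-}),\qquad
\widehat d_J=\widetilde d_J+4\pi_J\Big\{\frac{M_J}{N_J}-\sigma(\widetilde d_J)\Big\}, \tag{1.4}$$
where the correction is zero if $N_J=0$.

*Step 4: pooling.* Given $\beta$ and a trial accuracy $\delta\le\delta_*$, let $t$ be the largest multiple of $h$ with $e^{-\beta t}\ge\delta/\beta$. The constant $\delta_*\le1$ is chosen so that $t-h\ge z_0$. Let $\mathcal L$ be the partition of $[t,\infty)$ into maximal cells satisfying $\delta|Q|\le e^{-\beta\sup Q}$. Let $\mathcal T$ be the family of cells that contain a member of $\mathcal L$, and let $\mathcal L'=\{Q\in\mathcal L:R_Q\le\delta|Q|\}$. This last family is finite, since $R_Q=2$ away from the data. Put
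$$H_1=\sum_{J:\,J^+\in\mathcal T}N_J|J|^2,\qquad H_2=\sum_{Q\in\mathcal L'}\frac{|Q|^2}{R_Q},\qquad H=\max(H_1,H_2).$$
When $H>0$, define $\widehat\alpha_\delta$ by the first of the following equations if $H=H_1$, and by the second otherwise:
$$\sum_{J:\,J^+\in\mathcal T}|J|\big\{M_J-N_J\sigma(-\widehat\alpha_\delta|J|/2)\big\}=0,
\qquad
\widehat\alpha_\delta=-\frac2{H_2}\sum_{Q\in\mathcal L'}\frac{|Q|\,\widehat d_Q}{R_Q}. \tag{1.5}$$

For $L\ge1$, let $\widehat\delta(\beta,L)$ be the smallest number $\delta=2^{-k}\delta_*\ge1/n$, $k\ge0$, for which $\delta^2H\ge L$. Our estimator $\widehat\gamma_1(\beta,L)$ is obtained by projecting the corresponding $\widehat\alpha_\delta$ on $[a_0,a_1]$ and taking the reciprocal. If no $\delta$ qualifies, put $\widehat\delta=1$ and $\widehat\gamma_1=1/a_1$.

Section 2 states the optimality of this estimator, and Section 3 computes the rate for several truncation schemes. The proofs are in Section 4, and four auxiliary lemmas are in the Appendix.

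## 2. Main results

For $a\in[a_0,a_1]$, let $\mathcal P(a,\beta,\nu)$ be the set of laws of the records for which the windows have law $\nu$ and (1.1) holds with some $\alpha\in[a_0,a]$. If $\nu$ comes from a truncation model with exponent $a$, then every member is a truncation model. Its latent window law is proportional to the finite measure $\nu(dW)/\mathbf P(\mathbf X\in W)$.

Let $\operatorname{Var}_{a,W}$ denote the variance under the Pareto density $ax^{-a-1}$ conditioned on $W$. Define
$$\Delta(\delta)=\inf_{|g(x)|\le x^{-\beta}}\int\operatorname{Var}_{a,W}\big\{\delta\log X+g(X)\big\}\,\nu(dW). \tag{2.1}$$
This measures how much of a change of exponent by $\delta$ stays visible inside the windows when the remainder is chosen to hide it. For real $m\ge1$, put
$$\delta_m=1\wedge\inf\{\delta>0:m\Delta(\delta)\ge1\},\qquad
\overline\delta_m=1\wedge\inf\{\delta>0:m\Delta(\delta)\ge1+\delta\log m\}.$$
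These quantities depend on $(a,\beta,\nu)$, and we display $\beta$ when it varies. Taking $g=0$, and rescaling $g$, gives
$$\Delta(\delta)\le C\delta^2,\qquad \Delta(\lambda\delta)\ge\lambda^2\Delta(\delta)\quad(\lambda\ge1). \tag{2.2}$$

**Theorem 2.1.** *For every $n$, $\nu$, $\beta$ and $a\in[2a_0,a_1]$,*
$$\inf_{\check\gamma}\ \sup_{\mathcal P(a,\beta,\nu)}\mathbf P\big(|\check\gamma-\gamma_1|\ge c\,\delta_n\big)\ge\frac13 .$$
*The infimum is over all estimators, including randomized ones and those that know $(a,\beta,\nu)$.*

**Theorem 2.2.** *Let $\widehat\gamma_1=\widehat\gamma_1(\beta,1)$ and $\widehat\delta=\widehat\delta(\beta,1)$. For every $n$, $\nu$, $\beta$ and $a$, every law in $\mathcal P(a,\beta,\nu)$, and all $y,\lambda>0$,*
$$\mathbf P\big(|\widehat\gamma_1-\gamma_1|>C(1+y)\widehat\delta\,\big)\le2e^{-y^2},
\qquad
\mathbf P\big(\widehat\delta>\lambda\overline\delta_n\big)\le C/\lambda .$$

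The first inequality provides confidence intervals that are valid for every sample size and every truncation. The second bounds their length.

**Theorem 2.3.** *Let $m=n/\log\log n$.*

*(i) There is an estimator $\widetilde\gamma_1$, depending on none of $a,\beta,\nu$, such that on every $\mathcal P(a,\beta,\nu)$ and for all $\lambda>0$,*
$$\mathbf P\big(|\widetilde\gamma_1-\gamma_1|>\lambda\overline\delta_m(\beta)\big)\le C/\lambda+C/\log n .$$

*(ii) Let $\varepsilon>0$ and $a\in[2a_0,a_1]$. For $n\ge n_0(\varepsilon)$ and every $\nu$ with $\delta_m(\beta_1)\le n^{-\varepsilon}\delta_m(\beta_0)$,*
$$\inf_{\check\gamma}\ \sup_{\beta\in[\beta_0,\beta_1]}\ \sup_{\mathcal P(a,\beta,\nu)}\mathbf P\big(|\check\gamma-\gamma_1|\ge c\,\delta_m(\beta)\big)\ge\frac12 .$$

**Remark 2.1.** The definitions and (2.2) give
$$\delta_n\le\overline\delta_n\le\delta_{n/(1+\log n)},\qquad\text{and}\qquad\overline\delta_n\le2\delta_n\ \text{ if }\ \delta_n\le1/\log n. \tag{2.3}$$
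So $\delta_n$ is the minimax rate whenever it is at most $1/\log n$. The same holds when it is of the order of a power of $\log n$.

For arbitrary $\nu$, suppose that $n\le N$ and $\overline\delta_n>2\delta_n$. By (2.3), the monotone function $m\mapsto\delta_m$ crosses some value $2^{-k}>1/\log N$ between $n/(1+\log N)$ and $n$. There are $O(\log\log N)$ such crossings, so the sum of $1/n$ over these $n$ is $O((\log\log N)^2)$. Thus, for every $\nu$, the two bounds match outside a set of logarithmic density zero. We do not know whether they can be made to match on that set.

**Remark 2.2.** It follows that, for $a\ge2a_0$, a uniformly consistent estimator exists on $\mathcal P(a,\beta,\nu)$ if and only if $\Delta(\delta)>0$ for all $\delta>0$.

**Remark 2.3.** Formula (2.1) is a modulus of the kind introduced by Donoho and Liu (1991). Their general attainability result concerns linear functionals on convex sets of laws, a structure that conditioning on the windows destroys. The number $R_J$ plays the part of an electrical resistance. Resistances also govern estimation from paired comparisons (Hendrickx et al., 2019; Chen, 2023), where the bounds for general graphs require sufficiently many comparisons. Proposition 4.1 below allows arbitrary counts. The sweep (1.4) is a nonlinear relative of the filter of Chou et al. (1994), and Lemma 5.2 follows the tree recursions of Lyons (1992). Theorem 2.3 uses the method of Lepski (1990) and the Fano argument of Carpentier and Kim (2015).

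## 3. Examples

The constants in our construction were chosen for the proofs, and we make no claim about small-sample performance. We illustrate the theorems by computing rates. In this section $\delta$ is small and constants may depend on the example.

Write $\psi=\delta\log x+g$ and $x_\delta=\delta^{-1/\beta}$. We use three facts. First, $|g|\le\delta$ beyond $x_\delta$. Second, $\psi=\delta\log\max(x,x')$ is allowed in (2.1) when $x'\le\beta^{1/\beta}x_\delta$. Third, if $\overline\psi(B)$ is the Pareto mean of $\psi$ over $B$, then for $B,B'\subset W$,
$$\operatorname{Var}_{a,W}\psi\ge\tfrac14\min\{\mathbf P_{a,W}(B),\mathbf P_{a,W}(B')\}\,\{\overline\psi(B)-\overline\psi(B')\}^2. \tag{3.1}$$

**Right truncation.** Let $U=1$ and $\overline G(x)=\nu(V\ge x)$. Apply (3.1) to $[x_\delta,ex_\delta]$ and $[e^4x_\delta,e^5x_\delta]$, and use the second fact for the upper bound. This gives
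$$c\,x_\delta^{-a}\,\overline G(e^5x_\delta)\le\Delta(\delta)/\delta^2\le Cx_\delta^{-a}\,\overline G(cx_\delta).$$
If $\overline G(x)\asymp x^{-1/\gamma_2}$ and $a=1/\gamma_1$, the minimax rate is
$$n^{-\beta\gamma/(2\beta\gamma+1)},\qquad \gamma=\gamma_1\gamma_2/(\gamma_1+\gamma_2),$$
whether or not $\gamma_1<\gamma_2$. If $-\log\overline G(x)\asymp x^b$ with $b>0$, it is $(\log n)^{-\beta/b}$.

**Interval sampling.** Let $V=U+1$, where the observed $U$ has a density of order $u^{1-q}$, $q>2$. The second fact gives $\Delta(\delta)\le C\delta^2x_\delta^{-q}$.

For the converse, let $B_k=[k/3,(k+1)/3]$. By (3.1), the integral in (2.1) is at least
$$c\sum_{k\ge4}k^{1-q}\{\overline\psi(B_{k+1})-\overline\psi(B_k)\}^2 .$$
Between $x_\delta$ and $e^5x_\delta$ these means rise by at least $\delta$ in $O(x_\delta)$ steps. The Cauchy–Schwarz inequality yields $\Delta(\delta)\ge c\delta^2x_\delta^{-q}$. The minimax rate is $n^{-\beta/(2\beta+q)}$.

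**Thin overlaps.** Let $W=[k,\,k+1+k^{-\vartheta}/2]$ with $\nu$-probability of order $k^{1-q}$, for $k\ge1$, where $\vartheta>0$. The lengths of the windows and the tails of the observed rv's have the same orders as in the previous example. Nevertheless the minimax rate is
$$n^{-1/(2+\zeta)},\qquad\zeta=\min\Big\{\frac{q+\vartheta}{\beta},\ \frac q{(\beta-1)_+}\Big\}. \tag{3.2}$$

Indeed, the previous argument with the overlaps as the sets $B_k$ gives $\Delta(\delta)\ge c\delta^2x_\delta^{-q-\vartheta}$. Put $y_\delta=\delta^{-1/(\beta-1)}$ if $\beta>1$, and $y_\delta=\infty$ otherwise. For $k\ge Cy_\delta$, the bound on $g$ forces a variance of at least $c\delta^2k^{-2}$ in window $k$. Hence also $\Delta(\delta)\ge c\delta^2y_\delta^{-q}$.

Conversely, take $\psi$ constant up to an integer of order $x_\delta$, equal to $\delta\log\lfloor x\rfloor$ from there to an integer of order $y_\delta$, and equal to $\delta\log x$ afterwards. The variance in window $k$ is respectively $0$, $O(\delta^2k^{-2-\vartheta})$ and $O(\delta^2k^{-2})$. So $\Delta(\delta)\asymp\delta^2(x_\delta^{-q-\vartheta}+y_\delta^{-q})$, which proves (3.2).

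The first term in (3.2) corresponds to chaining many windows, and the second to using very remote windows one at a time. If the overlaps are removed and $\beta\le1$, then $\psi=\delta\log\lfloor x\rfloor$ shows that $\Delta$ vanishes near zero. No uniformly consistent estimator then exists.

## 4. Proofs

### 4.1. The local estimates

In this subsection everything is conditional on the allocation. The statistic $\widehat d_I$ is a function of the independent indicators that make up the $M_J$, $J\subset I$. For each indicator, take the largest change in $\widehat d_I$ that switching it can cause, and let $v_I$ be the sum of the squares of these changes. We have $\operatorname{Var}\widehat d_I\le v_I$. By McDiarmid (1989), $\widehat d_I$ deviates from its mean by more than $y\sqrt{v_I}$ with probability at most $2e^{-2y^2}$.

**Proposition 4.1.** *For arbitrary counts $(N_J)$ and every pair $I\subset[z_0,\infty)$ of level $i$,*
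$$v_I\le C\int\mathbb K_I^{3/2}w_i\le CR_I,\qquad\big|\mathbf E\widehat d_I-d_I\big|\le CR_I. \tag{4.1}$$

*Proof.* We have $s(y)-s(-y)=y$ and $s'\in[p_-,p_+]$, where $p_\pm=\sigma(\pm1/8)$. Here $p_-+p_+=1$ and $2^{-1.1}<p_-<p_+<2^{-0.9}$. Also $\sigma'\in[0.24,0.25]$, and the functions $s'$, $\sigma'$ and $(\sigma^{-1})'$ are Lipschitz.

*(a) A linear recursion.* Both bounds will come from systems of the form
$$e_J=(1-k_J)\big\{e_{J^\circ}+p_{J^+}e_{J^+}+(1-p_{J^-})e_{J^-}+\eta_{J^+}-\eta_{J^-}\big\}+\xi_J,\qquad J\subset I. \tag{4.2}$$
Here $p_Q\in[p_-,p_+]$, $k_J=1$ for direct pairs, and $k_J\in[0.96\pi_J,\pi_J]$ for the others.

Define an atomless measure $\omega$ on $I$ as follows. Each half of $I$ has mass one, and each cell $Q\subset I$ passes the fraction $p_Q$ of its mass to its right half. In this proof, "affine" and "slope" refer to the coordinate $z\mapsto\omega((-\infty,z])$.

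Let $\Lambda_J$ be the continuous function that equals one at $x_J$, vanishes off $J$, and is affine on each half of $J$. Where $\mathbb K_J=2^{-q}$ with $q$ an integer, $\Lambda_J$ is a product of $q$ numbers in $[p_-,p_+]$. By monotonicity on each half,
$$c\,\mathbb K_J^{1.1}\le\Lambda_J\le C\,\mathbb K_J^{0.9},\qquad\mathbb K_J^{3/2}\le C\Lambda_J^{4/3},\qquad\Lambda_J\ge p_-\ \text{ on }J^\circ. \tag{4.3}$$

Put $\rho_i=\Lambda_I$ and, summing over pairs of level $j$,
$$\rho_{j+1}=\sum_J(1-k_J)\rho_j(x_J)\Lambda_J,\qquad D_j=\rho_j-\rho_{j+1}=\sum_Jk_J\rho_j(x_J)\Lambda_J .$$
The last equality holds because $\rho_j$ is affine on cells of level $j$. The functions $\rho_j$, $\rho_{j+1}$ and $D_j$ are all nonnegative and affine on such cells. At the midpoint of such a cell $Q$, the value of $\rho_{j+1}$ is $p_Q\rho_{j+1}(\inf Q)+(1-p_Q)\rho_{j+1}(\sup Q)$.

Write $\phi[Q]=\phi(\sup Q)-\phi(\inf Q)$ for any function $\phi$. Multiply (4.2) by $\rho_j(x_J)$, sum over level $j$, and telescope in $j$. Since all sufficiently fine pairs are direct, we obtain the finite sum
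$$e_I=\sum_{j\ge i}\Big\{\sum_{\text{pairs }J\text{ of level }j}\rho_j(x_J)\,\xi_J-\sum_{\text{cells }Q\text{ of level }j}\rho_{j+1}[Q]\,\eta_Q\Big\}. \tag{4.4}$$

*(b) Decay along a point.* Fix $z\in I$ that is not an endpoint of a cell. Let $Q_j$ be its cell of level $j$, and $J_j$ the pair of level $j$ with $z\in J_j^\circ$. Put $\pi_j=\pi_{J_j}$ and $T_j=\sum_{l=i}^{j-1}\pi_l$. Let $\tau$ be the smallest $j\ge i$ for which $Q_j$ is reset. Then, at $z$,
$$\rho_j\le\min\{\Lambda_I,\,e^{-T_j/3}\}\,\mathbf 1\{j\le\tau\},\qquad w_j=e^{T_j/24}w_i\quad(i\le j\le\tau). \tag{4.5}$$

The formula for $w_j$ is Step 2. The functions $\rho_j$ decrease with $j$. Moreover $\rho_{\tau+1}$ vanishes on $Q_\tau$, because both pairs of level $\tau$ containing $Q_\tau$ are direct. Finally $Q_{j+1}\subset J_j^\circ$, so (4.3) gives
$$\sup_{Q_{j+1}}\rho_{j+1}\le(1-p_-k_{J_j})\sup_{Q_j}\rho_j\le e^{-\pi_j/3}\sup_{Q_j}\rho_j .$$
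This proves (4.5).

Next put $G_j=|\rho_{j+1}[Q_j]|\,\Lambda_{Q_j}(z)^{4/3}$, which is zero for $j\ge\tau$. We claim that for every $b\ge i$,
$$\sum_{j\ge b}\{D_j(z)+G_j\}\le C\rho_b(z). \tag{4.6}$$
The sum of the $D_j$ telescopes. For the $G_j$, let $u_j=\omega(Q_j)$, and let $y_j>0$ be the $\omega$-distance from $z$ to the boundary of $Q_j$. Then $\Lambda_{Q_j}(z)\le Cy_j/u_j$.

A nonnegative affine function on $Q_l$ has absolute slope at most its value at $z$ divided by $y_l$. Since $\rho_{j+1}=\rho_b-\sum_{l=b}^jD_l$, it follows that
$$G_j\le C\Big\{\frac{\rho_b(z)}{y_b}+\sum_{l=b}^j\frac{D_l(z)}{y_l}\Big\}\,u_j\Big(\frac{y_j}{u_j}\Big)^{4/3}.$$
For $j\ge l$ we have $y_j\le\min(y_l,u_j)$ and $u_{j+1}\le p_+u_j$. Therefore
$$\sum_{j\ge l}u_j(y_j/u_j)^{4/3}\le\sum_{j\ge l}\min\{u_j,\ y_l^{4/3}u_j^{-1/3}\}\le Cy_l .$$
Exchanging the sums proves (4.6).

Now group the levels according to the integer part $q$ of $T_j$. Applying (4.6) and (4.5) at the first level of each group gives
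$$\sum_{j\ge i}\{D_j(z)+G_j\}\,e^{T_j/24}\le C\sum_{q\ge0}e^{(q+1)/24-q/3}\le C. \tag{4.7}$$

*(c) Fluctuations.* Switch one indicator at a pair $J$ of level $j$. The resulting changes in the estimates satisfy (4.2), with coefficients given by difference quotients of $s$ and $\sigma$. All $\eta$'s and $\xi$'s vanish except $\xi_J$. We have $|\xi_J|\le5/N_J$ if $J$ is direct, and $|\xi_J|\le4\pi_J/N_J$ otherwise.

Denote this bound by $\overline\xi_J$. Step 2 gives
$$N_J\overline\xi_J^{\,2}\le C\int_{J^\circ}\big(\pi_j+\mathbf 1\{Q_j\text{ is reset}\}\big)w_j .$$
For a direct pair this holds because a reset half $Q$ has $\int_{Q\cap J^\circ}w_j\ge1/(2N_J+2)$. For another pair it holds because $\pi_J/N_J\le\int_{J^\circ}w_{j+1}$ and $w_{j+1}\le2w_j$ on $J$.

By (4.4), $\widehat d_I$ changes by at most $\rho_j(x_J)\overline\xi_J$. For almost every $z\in J^\circ$, (4.3) and (4.5) give
$$\rho_j(x_J)^2\le C\rho_j(z)^{7/4}\rho_j(z)^{1/4}\le C\,\mathbb K_I(z)^{3/2}e^{-T_j/12}\,\mathbf 1\{j\le\tau\}.$$
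The right side depends only on the counts. The sets $J^\circ$ of a given level are disjoint, so
$$v_I\le C\int\mathbb K_I^{3/2}w_i\sum_{j=i}^{\tau}\big(\pi_j+\mathbf 1\{j=\tau\}\big)e^{-T_j/24}.$$
The inner sum is bounded because $T_{j+1}-T_j=\pi_j\le1$. This proves the first part of (4.1), for every pair in $[z_0,\infty)$.

*(d) Bias.* Let $e_J=\mathbf E\widehat d_J-d_J$ and $\eta_Q=\mathbf Es(\widehat d_Q)-s(\mathbf E\widehat d_Q)$. Let $p_Q$ be the difference quotient of $s$ between $d_Q$ and $\mathbf E\widehat d_Q$. By (1.3) and the identity $s(-y)=s(y)-y$, the braces in (4.2) equal $\mathbf E\widetilde d_J-d_J$. For a cell $Q$ of level $j$, part (c) and (4.3) give
$$|\eta_Q|\le Cv_Q\le C\int\Lambda_Q^{4/3}w_{j+1}.$$

If $J$ is not direct, taking expectations in (1.4) gives (4.2). Here $k_J$ is $4\pi_J$ times a difference quotient of $\sigma$, and $|\xi_J|\le C\pi_J\operatorname{Var}\widetilde d_J$. The kernels of $J^-,J^\circ,J^+$ are at most $2\mathbb K_J$, and $w_{j+1}\le2w_j$ on $J$. So part (c) gives $\operatorname{Var}\widetilde d_J\le C\int\mathbb K_J^{3/2}w_j$.

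If $J$ is direct, then $|\xi_J|=|e_J|\le C/(N_J+1)\le C\int\mathbb K_J^{3/2}w_j$. In both cases,
$$|\xi_J|\le Ck_J\int\Lambda_Jw_j .$$
Insert these bounds in (4.4) and use (4.5) and (4.7):
$$|e_I|\le C\int_I\sum_{j=i}^{\tau}(D_j+G_j)\,e^{T_j/24}\,w_i\le CR_I.\qquad\square$$

### 4.2. Proof of Theorem 2.2

We treat any $L\in[1,n/e]$, since Theorem 2.3 needs this. Put $m=n/L$.

*The error bound.* Every $Q\in\mathcal T$ satisfies $e^{-\beta\inf Q}\le C\delta|Q|$. At level zero this follows from the choice of $t$. At other levels it holds because the parent of $Q$ violates the inequality defining $\mathcal L$. By (1.2),
$$\big|d_J+\alpha|J|/2\big|\le C\delta|J|\qquad\text{if }J^+\in\mathcal T\text{ or }J\in\mathcal L .$$

Condition on the allocation. The first sum in (1.5) increases in $\widehat\alpha_\delta$ with slope at least $cH_1$. At the true $\alpha$ its mean is $O(\delta H_1)$, and its squared bounded differences add up to $H_1$.

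For the second estimator, Proposition 4.1 and the restriction $R_Q\le\delta|Q|$ give a bias $O(\delta)$. Different cells of $\mathcal L$ use different indicators, so the squared bounded differences add up to at most $C/H_2$.

In both cases $|\widehat\alpha_\delta-\alpha|\le C(\delta+yH^{-1/2})$ with probability at least $1-2e^{-y^2}$. Since $\widehat\delta$ depends only on the allocation, there is a constant $C_*$ with
$$\mathbf P\Big(|\widehat\gamma_1(\beta,L)-\gamma_1|>C_*(1+yL^{-1/2})\,\widehat\delta(\beta,L)\Big)\le2e^{-y^2}. \tag{4.8}$$
Enlarging $C_*$ covers the case where no $\delta$ qualifies.

*The size of $H$.* Suppose for now that exactly $n'$ records are used. Define
$$m_Q=\mathbf E\big[F_S(Q)\,\mathbf 1\{Q\in\mathcal W(S)\}\big],\qquad\text{so that }\sum_Qm_Q=1 .$$
The counts $N_J$ are independent Poisson rv's. Both pairs that have $Q$ as a half have mean count at least $nm_Q/20$.

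A *unit flow* on $Q$ is a nonnegative function $\mu$ of the subcells of $Q$ that is additive under halving and has $\mu(Q)=1$. Put
$$\kappa_Q=\min_\mu\sum_{Q'\subsetneq Q}m_{Q'}\,\mu(Q')^2 .$$
The minimum exists because unit flows form a compact set in the product topology and the sum is lower semicontinuous.

Define a nondecreasing function $\phi$ as follows. It equals $t$ to the left of $t$, and it is the identity at the endpoints of the cells of $\mathcal L$. Inside $Q\in\mathcal L$, its increments over subcells are $|Q|$ times a minimizing flow.

For $z\le t$ we have $\delta(t-z)\le\delta e^{\beta(t-z)}/\beta\le e^{-\beta z}$. For $z\in Q\in\mathcal L$ we have $\delta|\phi(z)-z|\le\delta|Q|\le e^{-\beta z}$. Thus $\delta\phi(\log x)$ is allowed in (2.1).

Since $\alpha\le a$, the exponential law of rate $a$ conditioned on $S$ is at most $e^{2A}(a/\alpha)F_S$. Its variances are therefore at most $C$ times those under $F_S$. Lemma 5.1 now gives
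$$\Delta(\delta)\le C\delta^2(\Sigma_1+\Sigma_2),\qquad\Sigma_1=\sum_{Q\in\mathcal T}m_Q|Q|^2,\quad\Sigma_2=\sum_{Q\in\mathcal L}\kappa_Q|Q|^2. \tag{4.9}$$

We claim that
$$n\Delta(\delta)\ge\lambda(L+\delta\log n)\quad\Longrightarrow\quad\mathbf P(\delta^2H<L)\le C/\lambda. \tag{4.10}$$
We may assume that $\lambda$ exceeds a large constant. By (4.9), one of $n\delta^2\Sigma_1$ and $n\delta^2\Sigma_2$ is at least $c_0\lambda(L+\delta\log n)$, for a constant $c_0>0$.

In the first case, $\mathbf EH_1\ge n\Sigma_1/5$ and $\operatorname{Var}H_1\le4\mathbf EH_1$. Chebyshev's inequality proves the claim.

In the second case, put $b_Q=n\delta^2|Q|^2\kappa_Q$ and $\theta=c_0\lambda\min(\beta_0,1/4)$. Call $Q\in\mathcal L$ *rich* if $b_Q\ge\theta\delta|Q|$. Cells with $\sup Q>(\log n)/(2\beta)$ have $b_Q\le\kappa_Q$, so together they contribute at most one to $\sum b_Q$. The remaining cells that are not rich contribute at most $\theta\delta(\log n)/(2\beta)$. Hence the rich cells contribute at least $c_0\lambda L/2$.

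By Lemma 5.2, each rich cell satisfies $R_Q\le\theta/(n\kappa_Q)$ except with probability $C/\theta$. When it does, it belongs to $\mathcal L'$ and adds at least $b_Q/\theta$ to $\delta^2H_2$. By Markov's inequality, such cells carry half of the rich total, except with probability $2C/\theta$. On that event $\delta^2H_2\ge c_0\lambda L/(4\theta)\ge L$. This proves (4.10).

*Conclusion.* It remains to show that
$$\mathbf P\big(\widehat\delta(\beta,L)>\lambda\overline\delta_m\big)\le C/\lambda. \tag{4.11}$$
We may assume that $\lambda$ is large and $\lambda\overline\delta_m<1$. By (2.2), $\overline\delta_m\ge cn^{-1/2}$. So the grid of Step 4 contains a point $\delta\in(\delta_*\lambda\overline\delta_m/2,\ \delta_*\lambda\overline\delta_m]$.

With $\lambda'=\delta/(2\overline\delta_m)\ge c\lambda$, inequality (2.2) gives $m\Delta(\delta)\ge\lambda'(1+\delta\log m)$. Since $L\log(n/L)\ge\log n$, (4.10) applies with $\lambda'$.

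Finally, replacing $n'$ by $\min(n,n')$ changes probabilities by at most $\mathbf P(n'>n)\le e^{-n/6}$. This is at most $C/\lambda$, because $\lambda\le C\sqrt n$. The theorem is (4.8) and (4.11) with $L=1$. $\square$

### 4.3. Proof of Theorem 2.1

Take $\delta=\delta_n/2$. Then $n\Delta(\delta)<1$, so some $g$ makes the integral in (2.1) smaller than $1/n$. Compare the Pareto density $ax^{-a-1}$ with the density proportional to
$$x^{-a-1}\exp\{\epsilon(\delta\log x+g(x))\}, \tag{4.12}$$
using the window law $\nu$ in both cases. For a small constant $\epsilon$, both laws belong to $\mathcal P(a,\beta,\nu)$. Their tail indices differ by at least $\epsilon\delta/a_1^2$.

By Lemma 5.3, the Kullback–Leibler divergence between the two samples is at most $C\epsilon^2$. For small $\epsilon$, Pinsker's inequality bounds their total variation distance by $1/3$. Every test between them therefore errs with probability at least $1/3$ under one of the two. Apply this to the test that selects the tail index nearer to $\check\gamma$. $\square$

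### 4.4. Proof of Theorem 2.3

(i) Let $L=\log\log n$, and let $B$ be the set of points $\beta_0+k/\log n$ in $[\beta_0,\beta_1]$. For $b\in B$, let $\mathcal I_b$ be the closed interval with centre $\widehat\gamma_1(b,L)$ and radius $3C_*\widehat\delta(b,L)$. Take the largest $b'\in B$ for which $\bigcap_{b\le b'}\mathcal I_b$ is nonempty, and let $\widetilde\gamma_1$ be the midpoint of this intersection.

Condition (1.1) holds with every $b\le\beta$. Apply (4.8) with $y^2=2L$ and a union bound over $B$. Except with probability $C/\log n$, all $\mathcal I_b$ with $b\le\beta$ contain $\gamma_1$. On this event $|\widetilde\gamma_1-\gamma_1|\le6C_*\widehat\delta(b,L)$, where $b$ is the largest point of $B$ not exceeding $\beta$. Now (4.11) and Lemma 5.4 give the result.

(ii) The function $\delta_m(\beta)$ is nonincreasing in $\beta$. By Lemma 5.4, it changes by a bounded factor over a step of length $1/\log n$. We can therefore choose $M\ge c\varepsilon\log n$ exponents whose rates $\delta^{(1)},\dots,\delta^{(M)}$ satisfy $\delta^{(k+1)}\le\delta^{(k)}/2$.

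For the $k$th exponent, form (4.12) with $\delta=\delta^{(k)}/2$ and with a function $g$ that makes the integral in (2.1) smaller than $1/m$. By Lemma 5.3, each sample law has divergence at most $C\epsilon^2\log\log n$ from the Pareto one. For a small constant $\epsilon$ and $n\ge n_0(\varepsilon)$, this is at most $(\log M)/4$.

The intervals of radius $c\delta^{(k)}$ around the $M$ tail indices are disjoint. By Fano's inequality, the average over $k$ of the probability that $\check\gamma$ falls in the correct interval is at most $1/4+\log2/\log M$. This is at most $1/2$ for large $n$. $\square$

## 5. Appendix

**Lemma 5.1.** *For every interval $S\subset[0,\infty)$ of positive length and every nondecreasing $\phi$,*
$$\operatorname{Var}_{F_S}\phi\le C\sum_{Q\in\mathcal W(S)}F_S(Q)\,\phi[Q]^2 .$$

*Proof.* Let $u<v\le\infty$ be the endpoints of $S$, and let $z_*=u+\min(1,|S|/2)$. List $\mathcal W(S)$ from left to right as $(Q_k)_{k\in\mathbb Z}$, with $z_*\in Q_0$, and put $p_k=F_S(Q_k)$. By maximality, $|Q_k|\ge c\min(1,y-u,v-y)$ for $y\in Q_k$.

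For $k\ge0$, take $y\in Q_k$ with $y\ge z_*$. Then $|Q_k|\ge c\min(1,v-y)$, and (1.1) gives $F_S([y,v])\le Cp_k$. Hence $\sum_{l\ge k}p_l\le Cp_k$. For $k\le0$, take $y\le z_*$. Then $y-u\le1$ and $|Q_k|\ge c(y-u)$, so likewise $\sum_{l\le k}p_l\le Cp_k$.

On $Q_k$ with $k\ge0$, we have $|\phi-\phi(z_*)|\le A_k:=\sum_{l=0}^k\phi[Q_l]$. With $A_{-1}=0$,
$$\sum_{k=0}^Kp_kA_k^2=\sum_{k=0}^K(A_k^2-A_{k-1}^2)\sum_{l=k}^Kp_l\le C\sum_{k=0}^Kp_k\,\phi[Q_k]\,A_k .$$
Apply the Cauchy–Schwarz inequality and let $K\to\infty$. This yields the Hardy inequality $\sum_{k\ge0}p_kA_k^2\le C\sum_{k\ge0}p_k\phi[Q_k]^2$. The cells with $k\le0$ are treated in the same way, and the variance is at most $\int\{\phi-\phi(z_*)\}^2dF_S$. $\square$

**Lemma 5.2.** *If exactly $n'$ records are used, then $\mathbf ER_Q\le C/(n\kappa_Q)$ for every cell $Q$.*

*Proof.* For $Q$ of level $j$, put $Y_Q=\int_Qw_j=\min\{\int_Qw_j',\,1/n_Q\}$. Then $R_Q=Y_{Q^-}+Y_{Q^+}\le2$. Condition on the counts at levels greater than $j$, which determine $y=R_Q$. Put $u=nm_Q/20$.

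The heavier half of $Q$ lies in $J^\circ$ for one of the two pairs $J$ of level $j$ containing $Q$. Hence $\pi_J\ge1-e^{-N_Jy/2}$ and $Y_Q\le y(1-\pi_J/50)$. Since $N_J$ is Poisson with mean at least $u$, we get $\mathbf E\pi_J\ge1-e^{-uy/4}$.

If $uy\le4$, it follows that $\mathbf EY_Q\le y(1-uy/400)$. If $uy>4$, we use $\mathbf EY_Q\le\mathbf E(1/n_Q)\le2/u$. In both cases the conditional mean of $Y_Q$ is at most $y/(1+uy/400)$.

This bound is concave in $y$. Removing the conditioning by Jensen's inequality gives
$$\frac1{\mathbf EY_Q}\ge\frac{nm_Q}{8000}+\frac1{\mathbf EY_{Q^-}+\mathbf EY_{Q^+}} .$$
On the other hand, optimizing the division of a flow between the halves of $Q$ gives
$$\frac1{\kappa_Q}=\frac1{m_{Q^-}+\kappa_{Q^-}}+\frac1{m_{Q^+}+\kappa_{Q^+}} .$$

Replace $m_{Q'}$ by zero at all levels beyond $l$. Induction from fine to coarse levels gives $1/\mathbf EY_Q\ge n(m_Q+\kappa_Q)/8000$ for these truncated quantities. As $l\to\infty$, the truncated sums are continuous functions that increase on the compact set of flows, so their minima increase to $\kappa_Q$. Adding the resulting bounds for $\mathbf EY_{Q^-}$ and $\mathbf EY_{Q^+}$ completes the proof. $\square$

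**Lemma 5.3.** *Let $\delta\le1$, $|g(z)|\le e^{-\beta z}$ and $\psi(z)=\delta z+g(z)$. Let $P$ be the exponential law of rate $a$ conditioned on an interval $S\subset[0,\infty)$, and let $dP_\epsilon\propto e^{\epsilon\psi}dP$. If $0<\epsilon\le\min(1,a/8)$, then*
$$\mathrm{KL}(P_\epsilon\|P)\le C\epsilon^2\operatorname{Var}_P\psi .$$

*Proof.* Let $u=\inf S$, let $Z,Z'$ be independent with law $P$, and put $Y=\max(Z,Z')-u$. On $S$ we have $-1\le\psi(z)-\delta u\le1+\delta(z-u)$. Bounding the divergence by the chi-square distance gives
$$\mathrm{KL}(P_\epsilon\|P)\le\frac{\operatorname{Var}_Pe^{\epsilon\psi}}{(\mathbf E_Pe^{\epsilon\psi})^2}\le C\epsilon^2\,\mathbf E\big[\{\psi(Z)-\psi(Z')\}^2e^{2\epsilon\delta Y}\big].$$

Let $T=(5+4/a_0+2/\beta_0)/\delta$. The event $\{Y\le T\}$ contributes at most $C\operatorname{Var}_P\psi$ to the last expectation. Its complement matters only if $|S|>T$, and then contributes at most
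$$C\int_T^\infty(2+y)^2e^{-3ay/4}\,dy\le Ce^{-aT/2}.$$

In that case put $b=\beta^{-1}\log(1/\delta)$. The intervals $u+b+[0,1]$ and $u+b+[4,5]$ lie in $S$, and the values of $\psi$ on them differ by at least $\delta$. Hence $\operatorname{Var}_P\psi\ge c\delta^2e^{-ab}\ge ce^{-aT/2}$. $\square$

**Lemma 5.4.** *If $\beta\le\beta'\le\beta+1/\log n$ and $1\le m\le n$, then $\delta_m(\beta)\le C\delta_m(\beta')$ and $\overline\delta_m(\beta)\le C\overline\delta_m(\beta')$.*

*Proof.* Let $C_0=e^{1/\beta_0}$. If $|g|\le x^{-\beta}$, then $C_0^{-1}g\,\mathbf 1\{x\le n^{1/\beta_0}\}$ is bounded by $x^{-\beta'}$ and differs from $g/C_0$ by at most $1/n$. Hence
$$\Delta_{\beta'}(\delta)^{1/2}\le C_0^{-1}\Delta_\beta(C_0\delta)^{1/2}+1/n .$$
If $m\Delta_{\beta'}(\delta)\ge1$, the last term is at most half of the left side. Then (2.2) gives $\Delta_\beta(4C_0\delta)\ge4C_0\Delta_{\beta'}(\delta)$. Both assertions follow with $C=4C_0$. $\square$

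## References

Benchaira, S., Meraghni, D. and Necir, A. (2016a). Tail product-limit process for truncated data with application to extreme value index estimation. *Extremes* 19, 219–251.

Benchaira, S., Meraghni, D. and Necir, A. (2016b). Kernel estimation of the tail index of a right-truncated Pareto-type distribution. *Statist. Probab. Lett.* 119, 186–193. arXiv:1512.00425.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statist. Sinica* 25, 1133–1144.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Chou, K. C., Willsky, A. S. and Benveniste, A. (1994). Multiscale recursive estimation, data fusion, and regularization. *IEEE Trans. Automat. Control* 39, 464–478.

Csörgő, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13, 1050–1077.

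Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. *J. Amer. Statist. Assoc.* 94, 824–834.

Gardes, L. and Stupfler, G. (2015). Estimating extreme quantiles under random truncation. *TEST* 24, 207–227.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Hendrickx, J. M., Olshevsky, A. and Saligrama, V. (2019). Graph resistance and learning from pairwise comparisons. arXiv:1902.00141.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lyons, R. (1992). Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 2043–2088.

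Mancer, S., Necir, A. and Benchaira, S. (2021). Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Worms, J. and Worms, R. (2016). A Lynden-Bell integral estimator for extremes of randomly truncated data. *Statist. Probab. Lett.* 109, 106–117.
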